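# DessiLBI Revisited: Global Convergence via the Kurdyka–Łojasiewicz Inequality at a Single Point

Claude

*Autonomous unpublished manuscript*

## Abstract

DessiLBI trains a dense network together with a sparse companion. The main theorem of Fu et al. (2020) states that its iterates converge to a critical point from any initialization. We give a short, self-contained proof under the same assumptions. If the path had infinite length, the steps longer than half their predecessors would accumulate infinite length near one point, and the Kurdyka–Łojasiewicz inequality at that point forbids this. No abstract convergence theorem, limit-set analysis or uniformization lemma is needed. One constant has to change, because the theorem is false for part of its printed step-size range. We prove it on the largest range on which it is true, and recover the printed range for a sequential variant.

## 1 Introduction

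Sparse networks are usually obtained by training a large model and pruning it afterwards. DessiLBI (Fu et al., 2020) merges the two stages. Dense weights $W$ follow gradient descent, while a coupled variable $\Gamma$ follows a linearized Bregman iteration and selects a sparse structure. The guarantee behind the method is that the whole sequence $(W_k,\Gamma_k)$ converges to a critical point, although the loss is nonconvex.

The iteration, however, carries a third variable, a subgradient $g_k$ of the penalty, which can move while the loss stands still. The classical Kurdyka–Łojasiewicz (KL) argument traps a sequence near one cluster point, and it cannot trap $g_k$. The established remedy is to study the whole set of cluster points and to construct a KL inequality valid around all of it. *Can a single point suffice, even though the sequence need not stay near it?*

It can, if the point is chosen where the length of the path accumulates. The complete proof occupies Sections A.3 and A.4.

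**Contributions.** (1) We prove global convergence of DessiLBI from the definition of the KL property, the descent lemma and elementary subdifferential calculus. (2) We show that the printed step-size bound is too large and that ours is sharp. The other hypotheses and the conclusions of Theorem 1 of Fu et al. are unchanged. (3) The same proof gives the printed bound when the two blocks are updated in turn. (4) We show that the convergence of $g_k$, additionally asserted in Theorem 2 of their appendix, can fail.

## 2 Preliminaries and Related Work

**The KL method** goes back to Łojasiewicz (1963) and Kurdyka (1998). It bounds the length of a path by telescoping a concave function of the loss. Discrete versions are due to Absil et al. (2005) and Attouch et al. (2013), among others. Bolte et al. (2014) replaced the trapping argument by a uniformized KL inequality, and Ochs (2019) used this to allow auxiliary variables that need not converge. We keep the classical telescoping. Like the uniformization lemma we rely on compactness, but only to select a point.

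**Linearized Bregman Iteration (LBI)** was developed for compressed sensing (Yin et al., 2008) and combined with variable splitting by Huang et al. (2016). The closest earlier work is the nonconvex analysis of Benning et al. (2021), which Fu et al. adapt and Zhang et al. (2022) extend beyond Lipschitz gradients. Applied with the correct Lipschitz constant, it is the simplest complete proof of Theorem 1 that we know. The function $F$ below, the computations in Section A.4, and the use of bounded subgradients to identify the limit all come from that paper.

What we simplify is the passage from those computations to convergence:

| Standard route | This paper |
|---|---|
| Descent of $F$ and vanishing of its Bregman term | Only the loss is tracked |
| Properties of the set of cluster points | One point is selected |
| Uniformized KL lemma | The definition of KL, at that point |
| Separate case for finite termination | Does not arise |
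| Square-root recursion between consecutive steps | Short steps are discarded and long steps telescope |

**Bracketing and index splitting** have precedents. Bolte and Pauwels (2016) place an auxiliary function between consecutive objective values. Qian and Pan (2022) divide the iterations into classes, by a different criterion, to treat nonmonotone methods. We have not seen the single-point argument of Section A.3 elsewhere.

## 3 Methodology

Let $\mathcal L:\mathbb R^p\to\mathbb R$ be the empirical loss, $\Omega$ a convex penalty, and $\alpha,\kappa,\nu>0$. For $P=(W,\Gamma)$ put

$$\bar{\mathcal L}(P)=\mathcal L(W)+\frac1{2\nu}\|W-\Gamma\|^2,\qquad f=\alpha\bar{\mathcal L}.$$

**The iteration.** From any $(W_0,V_0,\Gamma_0)$, DessiLBI computes

$$
\begin{aligned}
W_{k+1}&=W_k-\kappa\alpha\nabla_W\bar{\mathcal L}(W_k,\Gamma_k),\\
V_{k+1}&=V_k-\alpha\nabla_\Gamma\bar{\mathcal L}(W_k,\Gamma_k),\\
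\Gamma_{k+1}&=\operatorname{Prox}_{\kappa\Omega}(\kappa V_{k+1}),
\end{aligned}\tag{1}
$$

where $\operatorname{Prox}_h(V)$ minimizes $h(\cdot)+\frac12\|\cdot-V\|^2$.

This is the form that Fu et al. analyze. They also write the last line as $\kappa\operatorname{Prox}_\Omega(V_{k+1})$, which is the same for positively homogeneous penalties such as the Lasso and group Lasso. For other penalties, that expression is (1) with $\kappa\Omega(\cdot/\kappa)$ in place of $\Omega$, and Assumption 1 is then to be read for the rescaled penalty.

Set $g_k=V_k-\Gamma_k/\kappa$. Optimality in the proximal step gives $g_k\in\partial\Omega(\Gamma_k)$ for $k\ge1$. Discarding the first iterate if necessary, we have for all $k\ge 0$

$$\kappa^{-1}(P_{k+1}-P_k)+(0,\,g_{k+1}-g_k)=-\nabla f(P_k),\qquad g_k\in\partial\Omega(\Gamma_k).\tag{2}$$

**Long steps.** Write $d_k=\|P_{k+1}-P_k\|$, and call $k\ge1$ *long* if $d_k>d_{k-1}/2$. Then

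$$\sum_{k=0}^Nd_k\le d_0+\frac12\sum_{k=0}^Nd_k+\sum_{k\text{ long}}d_k,\tag{3}$$

so the path has finite length as soon as its long steps do. This reduction helps because subgradients are controlled by the previous step $d_{k-1}$, whereas the decrease of the loss is controlled by the next step $d_k$. At a long index, $d_k$ controls both.

## 4 Global Convergence of DessiLBI

The hypotheses are those of Fu et al. The KL property is recalled in Section A.1.

**Assumption 1.** (a) $\mathcal L$ is differentiable and its gradient has Lipschitz constant $Lip>0$. (b) $\mathcal L$ has bounded sublevel sets. (c) $\mathcal L$ is bounded below. (d) $\Omega$ is proper, lower semicontinuous and convex, and its subgradients are bounded on compact sets. (e) With $\Omega^*$ the convex conjugate of $\Omega$, the function

$$F(P,g)=f(P)+\Omega(\Gamma)+\Omega^*(g)-\langle g,\Gamma\rangle$$

has the KL property at every point of $\operatorname{dom}\partial F$.

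**Remark 1.** If $W$ and $\Gamma$ move by distances $u$ and $v$, the two blocks of $\nabla\bar{\mathcal L}$ move by at most $(Lip+\nu^{-1})u+\nu^{-1}v$ and $\nu^{-1}(u+v)$. The largest eigenvalue of this symmetric $2\times2$ system,

$$\Lambda_*=\frac{Lip}2+\frac1\nu+\sqrt{\frac{Lip^2}4+\frac1{\nu^2}},$$

is therefore a Lipschitz constant of $\nabla\bar{\mathcal L}$. It lies strictly between $Lip+\nu^{-1}$ and $Lip+2\nu^{-1}$.

**Theorem 1 (Global convergence).** *Let Assumption 1 hold, and let $\Lambda$ be any Lipschitz constant of $\nabla\bar{\mathcal L}$, for instance $\Lambda_*$. If*

$$0<\alpha<\frac2{\kappa\Lambda},$$

*then from every initialization $\sum_k d_k<\infty$, the sequence $(W_k,\Gamma_k)$ converges to a critical point of $\bar{\mathcal L}$, and $W_k$ converges to a critical point of $\mathcal L$.*

Fu et al. print this statement with $\Lambda=Lip+\nu^{-1}$, which their proof takes to be a Lipschitz constant of $\nabla\bar{\mathcal L}$. Whenever it is one, Theorem 1 covers their range. In general it is valid only for each block separately, and Section 5 shows that $\Lambda_*$ cannot be lowered.

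**Corollary 1 (Neural networks).** *Let $\mathcal L$ be the empirical risk of a network whose loss and activations are definable in one o-minimal structure. Suppose that (a)–(c) hold and that $\Omega$ is the group Lasso. Then (d) and (e) hold, so Theorem 1 applies.*

**Corollary 2 (Sequential updates).** *Suppose the update of $V$ in (1) uses $W_{k+1}$ in place of $W_k$. Under Assumption 1, the conclusions of Theorem 1 hold for all $0<\alpha<2/(\kappa(Lip+\nu^{-1}))$.*

## 5 Counterexamples

### 5.1 The Step Size

Take $\mathcal L(w)=w^2/2$, $\Omega=|\cdot|$ and $\kappa=\nu=1$. Assumption 1 holds by Section A.2, and the printed range is $0<\alpha<1$. For $\alpha=4/5$, iteration (1) has the cycle

$$(W,V,\Gamma)=(10,-6,-5)\ \longmapsto\ (-10,6,5)\ \longmapsto\ (10,-6,-5).$$

Convergence in fact fails for every step size beyond our range, even from the usual start $V_0=\Gamma_0=0$.

**Proposition 1.** *Let $Lip,\kappa,\nu>0$ and $\alpha\ge2/(\kappa\Lambda_*)$. There is a scalar problem satisfying Assumption 1 for which $P_k$ does not converge when $V_0=\Gamma_0=0$ and $|W_0|$ is large.*

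### 5.2 The Subgradient Variable

The descent lemma of Fu et al. is stated with increments of $(P,g)$ but proved with increments of $P$. The stated form would imply that $g_k$ converges, as their Theorem 2 asserts. This conclusion cannot be added to Theorem 1, however small the step.

**Proposition 2.** *Let $\kappa=\nu=1$, $0<\alpha\le1/2$, and $\Omega=\|\cdot\|_1$ on $\mathbb R^2$. There are a loss satisfying Assumption 1 with $Lip=2$ and an initialization for which $g_k$ does not converge.*

Both propositions are proved in Appendix B. Neither is used in the proof of Theorem 1.

## 6 Conclusion

Global convergence of DessiLBI follows from two one-step estimates and the KL inequality at one point. The resulting step-size range is optimal, and the convergence cannot in general be extended to the subgradient variable.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

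Attouch, H., Bolte, J., Redont, P., and Soubeyran, A. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. *Math. Oper. Res.*, 35:438–457, 2010.

Attouch, H., Bolte, J., and Svaiter, B. F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

Benning, M., Betcke, M. M., Ehrhardt, M. J., and Schönlieb, C.-B. Choose your path wisely: gradient descent in a Bregman distance framework. *SIAM J. Imaging Sci.*, 14, 2021. arXiv:1712.04045.

Bolte, J., Daniilidis, A., Lewis, A., and Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 18:556–572, 2007.

Bolte, J. and Pauwels, E. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 41:442–465, 2016.

Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

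Fu, Y., Liu, C., Li, D., Sun, X., Zeng, J., and Yao, Y. DessiLBI: Exploring structural sparsity of deep networks via differential inclusion paths. In *ICML*, 2020. arXiv:2007.02010.

Huang, C., Sun, X., Xiong, J., and Yao, Y. Split LBI: An iterative regularization path with structural sparsity. In *NIPS*, 2016.

Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 48:769–783, 1998.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pp. 87–89. CNRS, 1963.

Ochs, P. Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano. *SIAM J. Optim.*, 29, 2019. arXiv:1602.07283.

Qian, Y. and Pan, S. Convergence of a class of nonmonotone descent methods for KL optimization problems. arXiv:2201.00639, 2022.

Rockafellar, R. T. and Wets, R. J.-B. *Variational Analysis*. Springer, 1998.

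Yin, W., Osher, S., Goldfarb, D., and Darbon, J. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J. Imaging Sci.*, 1:143–168, 2008.

Zhang, H., Zhang, L., and Yang, H.-X. Revisiting linearized Bregman iterations under Lipschitz-like convexity condition. arXiv:2203.02109, 2022.

## Appendix A. Proof of Theorem 1

### A.1 Kurdyka–Łojasiewicz Property

Throughout, $\partial$ denotes the limiting subdifferential.

**Definition 1.** $F$ has the *KL property* at $\bar Q\in\operatorname{dom}\partial F$ if there are a neighborhood $U$ of $\bar Q$, a number $\eta>0$, and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with positive continuous derivative on $(0,\eta)$, such that

$$\varphi'\big(F(Q)-F(\bar Q)\big)\operatorname{dist}(0,\partial F(Q))\ge1$$

for all $Q\in U$ with $0<F(Q)-F(\bar Q)<\eta$.

We use two textbook facts (Rockafellar and Wets, 1998, 8.8, 8.12 and 11.3). First, the Fenchel–Young inequality gives $F(P,g)\ge f(P)$, with equality exactly when $g\in\partial\Omega(\Gamma)$. This last condition is closed in $(\Gamma,g)$ and equivalent to $\Gamma\in\partial\Omega^*(g)$. Second, since $F$ is a $C^1$ function plus the convex function $\Omega(\Gamma)+\Omega^*(g)$,

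$$\partial F(P,g)=\Big\{\big(\nabla f(P)+(0,\sigma-g),\ \Gamma'-\Gamma\big):\ \sigma\in\partial\Omega(\Gamma),\ g\in\partial\Omega(\Gamma')\Big\}.\tag{4}$$

### A.2 KL Property in Deep Learning and Proof of Corollary 1

Every proper lower semicontinuous function definable in an o-minimal structure has the KL property on the domain of its subdifferential (Bolte et al., 2007; Attouch et al., 2010). We use this result only to verify (e) in examples.

The group Lasso is convex and Lipschitz, which gives (d). It is semialgebraic, and so is its conjugate, the indicator function of a product of balls. Semialgebraic functions are definable, and definability is preserved by sums and compositions. Hence $F$ is definable and (e) holds. The same reasoning applies when $\mathcal L$ is a polynomial and $\Omega=\lambda|\cdot|$ with $\lambda\ge0$. ∎

### A.3 Proof of Theorem 1

Put $Q_k=(P_k,g_{k-1})$, $\rho=\kappa^{-1}-\alpha\Lambda/2>0$ and $C=1+\kappa^{-1}+\alpha\Lambda$. Section A.4 verifies that

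$$f(P_{k+1})\le F(Q_{k+1})\le f(P_k)-\rho d_k^2,\tag{5}$$

$$\operatorname{dist}(0,\partial F(Q_{k+1}))\le Cd_k.\tag{6}$$

By (5) and (c), $f(P_k)$ decreases to a finite limit $f_*$, and $d_k\to0$. Write $e_k=f(P_k)-f_*$. The bound $f(P_k)\le f(P_0)$ makes $W_k$ bounded by (b), then $\Gamma_k$ by (c), and then $g_k$ by (d).

**Choice of the point.** Suppose that $\sum_kd_k=\infty$. By (3), the sum over long indices is infinite too. Hence there is a point $\bar Q=(\bar P,\bar g)$ such that

$$\sum_{k\text{ long},\ Q_k\in U}d_k=\infty\qquad\text{for every neighborhood }U\text{ of }\bar Q.\tag{7}$$

Indeed, otherwise finitely many neighborhoods with finite sums would cover the compact closure of $\{Q_k\}$.

By (7), a subsequence of $Q_k$ tends to $\bar Q$. Since $g_{k-1}\in\partial\Omega(\Gamma_{k-1})$ and $d_{k-1}\to0$, we get $\bar g\in\partial\Omega(\bar\Gamma)$. Thus $F(\bar Q)=f(\bar P)=f_*$, and $\partial F(\bar Q)\neq\emptyset$ by (4).

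**Finite length.** Take $U,\eta,\varphi$ from Definition 1 at $\bar Q$, and take $K$ with $e_K<\eta$. Let $k>K$ be long with $Q_k\in U$. Then $d_k>0$, so (5) gives

$$0<e_k\le F(Q_k)-f_*\le e_{k-1}<\eta.$$

The KL inequality therefore applies at $Q_k$. Since $\varphi'$ is nonincreasing, (6) yields

$$1\le C\varphi'(e_k)\,d_{k-1}\le2C\varphi'(e_k)\,d_k.$$

Multiply by $\rho d_k$, and use (5) and the concavity of $\varphi$:

$$\rho d_k\le2C\varphi'(e_k)(e_k-e_{k+1})\le2C\big(\varphi(e_k)-\varphi(e_{k+1})\big).$$

The right-hand side is nonnegative for every $k>K$, and its sum over all $k>K$ is at most $2C\varphi(e_K)$. This contradicts (7). Hence $\sum_kd_k<\infty$, and $P_k$ converges to some $P_*=(W_*,\Gamma_*)$.

**Criticality.** By (2), the increments of the bounded sequence $\kappa^{-1}P_k+(0,g_k)$ converge to $-\nabla f(P_*)$. The increments of a bounded sequence cannot have a nonzero limit, so $\nabla\bar{\mathcal L}(P_*)=0$. Finally,

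$$\nabla\mathcal L(W_*)=\nabla_W\bar{\mathcal L}(P_*)+\nabla_\Gamma\bar{\mathcal L}(P_*)=0.\qquad∎$$

### A.4 Descent and Relative Error in One Step

**Lemma 1.** *Every sequence satisfying (2) satisfies (5) and (6).*

*Proof.* The left half of (5) is $F\ge f$. For the right half, let $\Delta=P_{k+1}-P_k$. Use in turn $g_k\in\partial\Omega(\Gamma_k)$, $g_{k+1}\in\partial\Omega(\Gamma_{k+1})$, identity (2), and the descent lemma for $f$:

$$
\begin{aligned}
F(Q_{k+1})-f(P_{k+1})&=\Omega(\Gamma_{k+1})-\Omega(\Gamma_k)-\langle g_k,\Gamma_{k+1}-\Gamma_k\rangle\\
&\le\langle g_{k+1}-g_k,\Gamma_{k+1}-\Gamma_k\rangle\\
&=-\langle\nabla f(P_k),\Delta\rangle-\kappa^{-1}d_k^2\\
&\le f(P_k)-f(P_{k+1})-\rho d_k^2.
\end{aligned}
$$

For (6), take $\sigma=g_{k+1}$ and $\Gamma'=\Gamma_k$ in (4). By (2), the resulting element of $\partial F(Q_{k+1})$ is

$$\big(\nabla f(P_{k+1})-\nabla f(P_k)-\kappa^{-1}\Delta,\ \ \Gamma_k-\Gamma_{k+1}\big),$$

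whose norm is at most $Cd_k$. ∎

This completes the proof of Theorem 1.

## Appendix B. Supplementary Proofs

### B.1 Proof of Corollary 2

Identity (2) now holds with $\nabla f(P_k)$ replaced by

$$G_k=\big(\nabla_Wf(W_k,\Gamma_k),\ \nabla_\Gamma f(W_{k+1},\Gamma_k)\big).$$

The descent lemma, applied first in $W$ and then in $\Gamma$, gives

$$f(P_{k+1})\le f(P_k)+\langle G_k,\Delta\rangle+\tfrac\alpha2(Lip+\nu^{-1})d_k^2.$$

Also $\|G_k-\nabla f(P_k)\|\le\alpha\nu^{-1}d_k$. The proof of Lemma 1 thus yields (5) and (6) with

$$\rho=\kappa^{-1}-\tfrac\alpha2(Lip+\nu^{-1})>0,\qquad C=1+\kappa^{-1}+\alpha(\Lambda_*+\nu^{-1}).$$

Section A.3 then applies, with $G_k\to\nabla f(P_*)$ in its last step. ∎

### B.2 Proof of Proposition 1

Let $\mathcal L(w)=\frac{Lip}2w^2$ and $\Omega=\lambda|\cdot|$. Assumption 1 holds by Section A.2. We have $\nabla\bar{\mathcal L}(P)=MP$, where

$$M=\begin{pmatrix}Lip+\nu^{-1}&-\nu^{-1}\\-\nu^{-1}&\nu^{-1}\end{pmatrix}.$$

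Let $u$ be a unit eigenvector of $M$ for the eigenvalue $\Lambda_*$; its first entry $u_1$ is nonzero. Put $m=\kappa\alpha\Lambda_*\ge2$ and $z_k=\langle u,P_k\rangle+\kappa u_2g_k$. Then $z_0=u_1W_0$, and (2) gives

$$z_{k+1}=(1-m)z_k+m\kappa u_2g_k,\qquad|g_k|\le\lambda.$$

If $m=2$, take $\lambda=0$. Then $\langle u,P_k\rangle=(-1)^kz_0$ does not converge.

If $m>2$, take $\lambda=1$. Then $|z_{k+1}|-|z_k|\ge(m-2)|z_k|-m\kappa$. Once $|z_0|>m\kappa/(m-2)$, it follows that $|z_k|\to\infty$, so $P_k$ is unbounded. ∎

### B.3 Proof of Proposition 2

We prescribe a trajectory and then fit a loss to it. Call a function defined near $0\in\mathbb R$ *flat* if it is $C^2$ and vanishes at $0$ together with its first two derivatives.

**The trajectory.** For small $s\ne0$ put

$$T(s)=s-\alpha s^3,\qquad v(s)=\sin\log\log\frac1{|s|},\qquad X(s)=s-s^3,$$

$$Y(s)=\frac{v(T(s))-v(s)}\alpha=-s^3\int_0^1v'(s-\theta\alpha s^3)\,d\theta.$$

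Since $v^{(j)}(s)=o(|s|^{-j})$ for $j=1,2,3$, the function $Y$ extends to a flat function. Let $\gamma=(X,Y)$ and

$$(A(s),B(s))=\frac{\gamma(s)-\gamma(T(s))}\alpha-\gamma(s)+(s,0).$$

Then $A(s)=2s^3+O(s^5)$ is a polynomial and $B$ is flat.

Suppose that $\nabla\mathcal L(\gamma(s))=(A(s),B(s))$ for small $s$. Take $s_0>0$ small and $s_{k+1}=T(s_k)$. Substitution shows that

$$W_k=\gamma(s_k),\qquad V_k=(1+s_k,\,v(s_k)),\qquad\Gamma_k=(s_k,0)$$

solves (1), with $g_k=(1,v(s_k))$. We have $s_k\downarrow0$ and $s_{k+1}/s_k\to1$. Hence $\log\log(1/s_k)$ tends to infinity with increments tending to zero, and $g_k$ does not converge.

**The loss.** Since $X$ is a diffeomorphism near $0$, we can define $a$ and $b$ near $0$ by

$$b\circ X=B-Y,\qquad a'\circ X=A-(b'\circ X)\,Y,\qquad a(0)=0.$$

Then $b$ is flat, $a$ is $C^2$, and $a'(x)=2x^3+o(|x|^3)$. The function $a(x)+\frac12y^2+b(x)y$ has the required gradient along $\gamma$.

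To extend it to the plane, fix a smooth cutoff $\chi$ supported in the unit disc and equal to $1$ near $0$. For small $\delta>0$, continue $a$ by $a'(x)=a'(\pm\delta)|x|/\delta$ for $\pm x\ge\delta$. With $W=(x,y)$, set

$$\mathcal L(W)=a(x)+\tfrac12y^2+r(W),\qquad r(W)=\chi(W/\delta)\,b(x)\,y.$$

As $\delta\to0$, the Lipschitz constants of $a'$ and $\nabla r$ tend to zero. So for small $\delta$ we may take $Lip=2$. For small $\delta$ and $|x|\le\delta$ we also have

$$a\ge\tfrac38x^4,\qquad xa'-a\ge x^4,\qquad|r|+|\langle W,\nabla r\rangle|\le\tfrac12x^2|y|\le\tfrac14(x^4+y^2).$$

For $|x|\ge\delta$ we have $r=0$, and both $a$ and $xa'-a$ increase quadratically with $|x|$. Consequently $\mathcal L$ is coercive, positive away from $0$, and at least $\frac18(x^4+y^2)$ near $0$. Moreover $\langle W,\nabla\mathcal L(W)\rangle\ge\mathcal L(W)$ everywhere. In particular (a)–(d) hold.

**The KL property.** For the $\ell_1$ norm, $\Omega^*$ vanishes on its domain and $\langle\sigma,\Gamma\rangle=\Omega(\Gamma)$ for $\sigma\in\partial\Omega(\Gamma)$. By (4), every $\xi\in\partial F(P,g)$ therefore satisfies

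$$\|\xi\|\,\|P\|\ge\alpha\langle W,\nabla\mathcal L(W)\rangle+\alpha\|W-\Gamma\|^2+\Omega(\Gamma)-\langle g,\Gamma\rangle\ge F(P,g)\ge f(P).$$

Near a point with $\bar P\ne0$, this bounds $\|\xi\|$ away from zero, so a linear $\varphi$ works. At a point with $\bar P=0$ we have $F(\bar Q)=0$, and $F\ge f\ge c\|P\|^4$ nearby for some $c>0$. Hence $\|\xi\|\ge c^{1/4}F^{3/4}$ there, and $\varphi(t)=4(t/c)^{1/4}$ works. This proves (e). ∎
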